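# The exact price of a deadline in incentive selection: optimal Bayes regret of Gaussian budgeted bandits for every number of periods

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing requester has a budget $B$, several incentives of unknown effectiveness, and only $T$ periods in which to run contests. We determine, to first order as $B\to\infty$, how much utility the best policy loses. We consider a fixed set of incentives with arbitrary costs and group sizes, Gaussian utilities with known variances, and a prior with a continuous positive density on a cube. We prove that the optimal Bayes regret is
$$(1+o(1))\big(C_T\,B^{1/T}+\Lambda\log^2B\big),$$
uniformly over $2\le T\le\log B$, with explicit constants $C_T$ and $\Lambda$. For longer deadlines, only the second term remains. The formula joins the classical square-root law for two periods to Lai's law for fully sequential play. It also shows that the deadline stops affecting the leading term in a sharp window near $\log B/\log\log B$ periods. An explicit algorithm, PACE, attains the optimum and uses the prior in at most its first period.

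**Keywords** Incentive · Crowdsourcing · Batched bandits · Bayes regret

## 1 Introduction

A requester who motivates a crowd with contests must choose group sizes and prizes without knowing which design works best. Truong et al. [1] formalise this as the *incentive selection problem* (ISP). Its distinguishing feature is that money and time are consumed differently. Every contest costs money, whereas any number of contests can share a period.

The practical question is how much of the achievable utility survives a short deadline. In [1], the HAIS algorithm is given an $O(\sqrt B)$ regret bound, conditional on its auxiliary estimates being correct. This bound does not involve the deadline, and for fixed $T$ no such bound can hold uniformly over instances [2, 3]. The effect of the deadline is instead studied by averaging over randomly generated projects. The criterion behind such experiments is *Bayes regret*.

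For smooth priors, the optimal Bayes regret is understood at two extremes. It has order $\sqrt B$ with two periods [4, 5] and order $\log^2B$ with no deadline [6]. We determine it everywhere in between. Throughout, the incentives are fixed as $B$ grows, utilities are Gaussian with known variances, and the prior has a continuous positive density on a cube. Our contributions are:

(1) We find the optimal Bayes regret, including its leading constant, for every $T\ge2$. The deadline may grow with the budget at any rate. The lower bound covers all randomised policies, including those that choose each period's spending adaptively.

(2) We give an algorithm, PACE, that attains this regret. A version that does not know the prior is optimal within a constant factor, and attains the leading constant whenever $T\to\infty$.

(3) We locate the shortest deadline at which the requester does asymptotically as well as with no deadline, and we give the shape of the transition.

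Section 2 reviews earlier work and Section 3 states the problem. Section 4 describes PACE, Section 5 gives the theorems, and Section 6 discusses their implications. Section 7 concludes. The two main proofs are in the appendices.

## 2 Related work

Budgeted bandits [7, 8] and bandits with knapsacks [9] allow a decision after every pull. The ISP [1] adds the deadline and the groups.

Batched bandits limit the number of decisions. For fixed $T$, Perchet et al. [2] and Gao et al. [3] show that the minimax regret has exponent $1/(2-2^{1-T})$. They also obtain gap-dependent bounds proportional to $B^{1/T}$, up to logarithms, by using geometrically growing batches (see also [10]). Integrating such bounds against a smooth prior already gives the exponent $1/T$ as an upper bound, with extra logarithmic factors. However, their lower bounds concern the worst gap, so they do not give a Bayesian lower bound. We borrow geometric growth and successive elimination from this work.

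Bayesian designs with few stages come from clinical trials. Colton [4] and Cheng et al. [5] obtain the square-root law for two stages. Multistage Bernoulli designs are studied in [11] and computed by dynamic programming in [12]. At the other extreme, Lai [6] finds the exact $\log^2$ asymptotics of sequential play, building on Lai and Robbins [13]. The term $\Lambda\log^2B$ is Lai's, written for unequal costs. We are not aware of an earlier formula for the leading constant with three or more periods, or with a growing number of them.

Finally, linear programming gives constant-factor approximations to the Bayesian *reward*, also under delays [14, 15]. Such guarantees do not control regret. Our confirmation step uses an idea from double explore-then-commit [16], namely to sample the apparent leader heavily when testing its rival.

## 3 The incentive selection problem

There are $I\ge2$ incentives. Incentive $i$ has a cost $c_i>0$, a group size $g_i$, and an unknown *density* $\delta_i$, which is its expected utility per unit of money. Given $\delta=(\delta_1,\dots,\delta_I)$, contests are independent, and a contest of type $i$ has total utility $N(c_i\delta_i,c_iv_i)$ with $v_i>0$ known. Thus, spending $x$ on incentive $i$ estimates $\delta_i$ with variance $v_i/x$.

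This covers feedback from individual users. Suppose that the utilities of the $g_i$ users in a contest are jointly Gaussian, with equal means, known variance $\tau_i^2$ and known pairwise correlation $\varrho_i$. Then their total is a sufficient statistic, and
$$v_i=g_i\tau_i^2\big(1+(g_i-1)\varrho_i\big)/c_i.$$

The prior of $\delta$ has a probability density $f$ that is continuous and positive on $[\delta_{\min},\delta_{\max}]^I$ and zero elsewhere, where $\delta_{\min}\ge0$. The coordinates need not be independent.

In each of $T$ periods, a policy chooses how many contests of each type to run. It may use the outcomes of earlier periods and a random seed, and it may spend at most $B$ in total. Its *Bayes regret* is the expectation of $B\max_i\delta_i$ minus its total utility. Let $R(B,T)$ be the infimum of this over all policies, where $T=\infty$ means that there is no deadline.

Since densities are nonnegative, we may assume that less than $c_{\max}=\max_ic_i$ is left unspent. Let $X_i$ be the total spent on $i$, and let $\Delta_i=\max_j\delta_j-\delta_i$ be its *gap*. Up to an additive $O(1)$, the Bayes regret equals $\mathbb E\sum_iX_i\Delta_i$, and we use this expression from now on.

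All limits are taken as $B\to\infty$ with the incentives and $f$ fixed. We write
$$\ell=\log B,\qquad r=B^{1/T}.$$
The letters $c$ and $C$ denote positive constants independent of $B$ and $T$. The variable $Z$ is standard normal, with probability density $\varphi$.

## 4 The PACE algorithm

We first define the constants (Section 4.1) and solve a small game on which both bounds rest (Section 4.2). We then give an overview of the algorithm (Section 4.3) and its four steps (Sections 4.4–4.7).

### 4.1 Measuring the difficulty of a project

The prior enters through the mean gaps and through the weight of ties for first place:
$$D_i=\mathbb E\Delta_i,\qquad \rho_{ij}=\int_{\Theta_{ij}}f(\theta)\,d\theta .$$
Here $\Theta_{ij}$ consists of the points of the cube at which $\theta_i=\theta_j$ exceeds every other coordinate. The integral is over the $I-1$ coordinates other than $\theta_j$. All these numbers are positive.

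The noise enters through
$$\alpha(z)=\int_0^\infty y\,e^{-zy-y^2/2}\,dy,\qquad H_{ij}(z)=\Big(\sqrt{v_i\alpha(z)}+\sqrt{v_j\alpha(-z)}\Big)^2 .$$
Note that $\varphi(z)\alpha(z)=\mathbb E(Z-z)^+$. Put
$$J_{ij}(1)=\mathbb E\,\alpha(|Z|)=\tfrac12,\qquad J_{ij}(k)=\big(\mathbb E\,H_{ij}(Z)^{1/k}\big)^k\quad(k\ge2),$$
and let $\beta_{ij}(k)=J_{ij}(1)\cdots J_{ij}(k)$. We have
$$H_{ij}(z)\ge\min(v_i,v_j),\qquad \varphi(z)H_{ij}(z)\le C(1+|z|). \tag{1}$$
Hence the $J_{ij}(k)$ lie between two positive constants. For $k\ge2$ they are power means, so they decrease to $J_{ij}(\infty)=\exp\mathbb E\log H_{ij}(Z)$.

For $x\in(0,\infty)^I$, define
$$\Phi_T(x)=\sum_iD_ix_i+(T-1)\sum_{i<j}\rho_{ij}\Big[\beta_{ij}(T-1)\Big(\frac{v_i}{x_i}+\frac{v_j}{x_j}\Big)\Big]^{1/(T-1)}. \tag{2}$$
The constants in our results are
$$C_T=\min_x\Phi_T(x),\qquad C_\infty=\sum_{i<j}\rho_{ij}J_{ij}(\infty),\qquad \Lambda=\frac12\sum_{i<j}\rho_{ij}(v_i+v_j).$$

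**Lemma 1** *The function $\Phi_T$ has a minimiser $x^*$ whose coordinates are bounded away from zero, uniformly in $T$. Both $C_T/T$ and $\Phi_T(1,\dots,1)/T$ tend to $C_\infty$ as $T\to\infty$.*

*Proof* The function diverges when a coordinate tends to $0$ or $\infty$, so a minimiser exists. Let $i$ maximise $v_i/x_i^*$, and suppose that this ratio is at least $1$. Stationarity in $x_i$ gives
$$D_ix_i^*\ge\tfrac12\sum_{j\ne i}\rho_{ij}\beta_{ij}(T-1)^{1/(T-1)}\ge c.$$
So all the ratios $v_j/x^*_j$ are bounded.

Next, $\beta_{ij}(k)^{1/k}\to J_{ij}(\infty)$, which gives the limit of $\Phi_T(1,\dots,1)/T$. It follows that $x^*=O(T)$. Substituting this into (2) gives $\liminf C_T/T\ge C_\infty$. □

### 4.2 The pacing game

Suppose that incentives $i$ and $j$ are nearly tied. Let the estimate of $\delta_i-\delta_j$ be $zs$, where $s$ is its standard error, and call $p=s^{-2}$ its *precision*. Relative to an exact tie, a difference $ys$ has likelihood $e^{zy-y^2/2}$. Integrated against this likelihood, the regret of spending $x_i$ and $x_j$ is
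$$s^2\big(x_i\alpha(z)+x_j\alpha(-z)\big).$$

To obtain a new estimate of precision $\lambda p$, we can spend $x_i=v_i\lambda p/w$ and $x_j=v_j\lambda p/(1-w)$, for any $w\in(0,1)$. The integrated regret is then
$$\lambda\Big(\frac{v_i\alpha(z)}{w}+\frac{v_j\alpha(-z)}{1-w}\Big)\ge\lambda H_{ij}(z). \tag{3}$$
Equality holds at the Neyman-type allocation $w^*(z)=\sqrt{v_i\alpha(z)/H_{ij}(z)}$. So each period is charged in proportion to the factor by which it raises the precision. This motivates the following game.

**Lemma 2** *Let $G_1,\dots,G_k$ be positive functions such that each $J(n)=(\mathbb E\,G_n(Z)^{1/n})^n$ is finite, and let $\beta(n)=J(1)\cdots J(n)$. For $n=k,\dots,1$, a player sees $\xi_n$, which is standard normal given the past. The player then chooses $\lambda_n>0$ and pays $G_n(\xi_n)\lambda_n$. If $\lambda_1\cdots\lambda_k$ must equal $W$, the least expected total payment is $k(\beta(k)W)^{1/k}$.*

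*Proof* The case $k=1$ is immediate. For $k\ge2$, the inequality of arithmetic and geometric means gives
$$G_k(z)\lambda+(k-1)\big(\beta(k-1)W/\lambda\big)^{1/(k-1)}\ge k\big(G_k(z)\beta(k-1)W\big)^{1/k}. \tag{4}$$
Equality holds at $\lambda=u_k(z)W^{1/k}$, where
$$u_k(z)=\beta(k-1)^{1/k}G_k(z)^{1/k-1}. \tag{5}$$
At this choice, with $z=Z$, the two terms on the left of (4) have expectations $(\beta(k)W)^{1/k}$ and $(k-1)(\beta(k)W)^{1/k}$. Induction completes the proof. □

PACE uses (5) with $G_k=H_{ij}$ for $k\ge2$ and $G_1(z)=\alpha(|z|)$.

### 4.3 Algorithm overview

We describe PACE for sufficiently large $B$. It uses at most $T_0=\lfloor2\ell/\log\ell\rfloor$ periods, so we assume $T\le T_0$, which gives $r\ge\sqrt\ell$. Call the deadline *short* if $T\le\ell^{2/3}$ and *long* otherwise. Set
$$M=2\sqrt\ell,\qquad K=\begin{cases}M&\text{for a short deadline,}\\(\log\ell)^2&\text{for a long deadline.}\end{cases}$$

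Each estimate uses the data of a single period. Spending is rounded up to whole contests, and independent Gaussian noise is added so that each estimate has exactly its planned variance. If a planned contest is unaffordable, the algorithm stops.

All incentives are initially *active*. After each sampling or pacing period, an incentive is eliminated if it trails another active one by more than $M$ standard errors of their estimated difference. If only one remains, PACE moves to pure exploitation.

### 4.4 The sampling step

For a short deadline, PACE takes a parameter $x\in(0,\infty)^I$. It spends $x_ir$ on each incentive $i$ in one period and sets a counter to $k=T-1$.

For a long deadline, sampling takes $m=\lceil(\log\ell)^3\rceil$ periods, and period $t$ spends $2^t$ on each active incentive. The counter is then set to $k=T-m-1$, which reserves one period for confirmation.

If exactly two incentives survive this step, a *duel* between them begins.

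### 4.5 The pacing step

This step is repeated while $k\ge2$, and each pacing period lowers $k$ by one. Let $p$ be the smallest precision among the estimated differences of active incentives. The *pace* is $q=(B/p)^{1/k}$.

In a duel between $i$ and $j$, let $z$ be the current estimate of $\delta_i-\delta_j$ divided by its standard error. If $|z|>K$, PACE goes to the confirmation step. Otherwise, it sets
$$\lambda=\max\big\{u_k(z)q,\;q/K^3,\;\sqrt r\big\},\qquad w=(1-2/K)\,w^*(z)+1/K, \tag{6}$$
and spends $v_i\lambda p/w$ on $i$ and $v_j\lambda p/(1-w)$ on $j$. The new precision is $\lambda p$.

Outside a duel, PACE spends $2v_hqp$ on each active incentive $h$. The new precision is $qp$.

### 4.6 The confirmation step

This step can occur only for a long deadline, and it ends the duel. Let $d$ be the estimated lead, and put
$$\eta=(\log\ell)^{-1/2},\qquad L=2\log^+(Bd^2)+K^2,\qquad \sigma^2=(1-2\eta)^2d^2/L .$$
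If $i$ leads $j$, PACE spends $v_i/(\eta\sigma^2)$ on $i$ and $v_j/((1-\eta)\sigma^2)$ on $j$. This gives a new estimate of the lead, with variance $\sigma^2$.

If the new estimate is at least $(1-2\eta)d$, the leader is *confirmed* and PACE moves to pure exploitation. Otherwise, the new data are discarded and pacing resumes outside a duel.

### 4.7 The pure exploitation step

This step begins when $k=1$, when a single incentive is active, or when a leader is confirmed. PACE spends the remaining budget on the active incentive with the highest estimate. In every case it uses at most $T$ periods.

## 5 The optimal regret for every deadline

Both theorems are stated for the model of Section 3.

**Theorem 1** *Let $x=x(T)$ have coordinates bounded away from zero. Uniformly over $2\le T\le T_0$, the Bayes regret of PACE is at most*
$$(1+o(1))\big(\Phi_T(x)B^{1/T}+\Lambda\log^2B\big).$$

*Proof* See Appendix A. □

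**Theorem 2** *Uniformly over $2\le T\le\log B$,*
$$R(B,T)=(1+o(1))\big(C_TB^{1/T}+\Lambda\log^2B\big).$$
*Uniformly over $\log B\le T\le\infty$, we have $R(B,T)=(1+o(1))\Lambda\log^2B$.*

*Proof* For $T\le T_0$, the upper bound is Theorem 1 with $x=x^*$. For larger $T$, run PACE for $T_0$ periods and note that $C_{T_0}B^{1/T_0}=O(\ell^{3/2})$. The lower bound is proved in Appendix B. □

**Corollary 1** *If $\ell/T-\log\ell-\log\log\ell\to u\in[-\infty,\infty]$, then*
$$\frac{R(B,T)}{R(B,\infty)}\to1+e^u\,\frac{C_\infty}{\Lambda}.$$

*Proof* For finite $u$, we have $T\sim\ell/\log\ell$ and $r\sim e^u\ell\log\ell$. Hence $C_Tr\sim e^uC_\infty\ell^2$ by Lemma 1. The infinite cases follow because $R(B,T)$ is nonincreasing in $T$. □

**Remark 1** The two terms add because they arise in different periods. The first comes from the opening period and from periods that begin with a standard error comparable to the true gap. The second comes from the other periods, in which the requester must still verify the apparent winner.

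## 6 Implications for requesters

**Each extra period improves the order of the regret.** For fixed $T$, we have $R(B,T)\sim C_TB^{1/T}$. So the square-root rate sought in [1] is attainable on average with two periods, and three periods already beat it. The constant has a closed form when $T=2$ or $I=2$:
$$C_2=\sum_i\Big(2D_iv_i\sum_{j\ne i}\rho_{ij}\Big)^{1/2},$$
$$C_T=T\Big[\big(\sqrt{D_1v_1}+\sqrt{D_2v_2}\big)^2\rho_{12}^{\,T-1}\beta_{12}(T-1)\Big]^{1/T}\quad(I=2).$$

**Spreading the budget evenly wastes the deadline.** Suppose that a policy always spends a fixed fraction of $B$ within its first three periods. Theorem 2, applied to that part of the budget, shows that its regret is $\Omega(B^{1/3})$. This applies to HAIS with fixed parameters and fixed $T$. In our model, HAIS is therefore suboptimal by a power of $B$ for each fixed $T\ge4$.

**The top two incentives determine the spending.** HAIS sizes its second period by comparing the best and worst active incentives. In the optimal rule (5), spending depends on the standardised lead of the best over the second best, and it falls quickly once that lead is large.

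**Little prior knowledge is needed.** With $x=(1,\dots,1)$, PACE does not use the prior. By Lemma 1, it is then within a constant factor of optimal for every $T$, and it attains the leading constant whenever $T\to\infty$.

## 7 Conclusions and future work

We determined the first-order Bayes regret of the Gaussian ISP for every deadline. Both bounds reduce the problem to a game in which the requester chooses how fast precision grows when the two best incentives are tied.

The results are asymptotic. The thresholds in PACE were chosen to make the proof short, and we make no claim about its performance at moderate budgets. Non-Gaussian utilities, unknown variances, and a number of incentives that grows with the budget are not covered, and are natural next steps.

## Appendix A: Proof of Theorem 1

We analyse the plan as if it were never cut off and its last step spent $B$. Cutting it off only removes nonnegative terms from the regret, and limits the regret from incentive $h$ to $B\Delta_h$. Rounding adds $O(T)$.

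An *error* is the standardised error in the estimated difference of two incentives sampled in the same period. Each error is standard normal given the past. Let $\mathcal G$ be the event that no error exceeds $M$ in absolute value. Let $\mathcal A$ be the event that some error exceeds $K_0=(\log\ell)^{3/2}$ in absolute value. For every $\delta$,
$$P_\delta(\mathcal G^c)\le I^2TB^{-2},\qquad P_\delta(\mathcal A)\le I^2Te^{-(\log\ell)^3/2}. \tag{7}$$
So $\mathcal G^c$ contributes $o(1)$ to the regret.

On $\mathcal G$, the best incentive is never eliminated, and each active $h$ satisfies
$$\Delta_h\le2M/\sqrt p. \tag{8}$$
After sampling, $p\ge cr\ge c\,e^{\ell^{1/3}}$ for a short deadline, and $p\ge c\,2^m$ for a long one. Thus, on $\mathcal G$, every survivor has gap at most $\gamma=e^{-c(\log\ell)^3}$.

### A.1 The sampling step

For a short deadline, sampling costs $r\sum_iD_ix_i$. For a long deadline, the first period costs $O(1)$. On $\mathcal G$, each later period $t$ samples only incentives with gap at most $CM2^{-t/2}$. Positive gaps have bounded probability densities, so such a period costs $O(M^2)$. The total is $O(m\ell)=o(\ell^2)$.

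### A.2 Rare cases

A pacing period with counter $k$ multiplies the pace by at most $K^{3/(k-1)}$, by (6). The initial pace is $O(r)$. So the pace never exceeds $CrK^{3(1+\log T)}$.

Consider a period that begins with precision $p$. A pacing period spends at most $CK(q+\sqrt r)p$. A confirmation spends at most $C\ell p/\eta$, since $p^{-1/2}<d\le Mp^{-1/2}\le1$. Pure exploitation at $k=1$ spends $B=qp$.

By (8), it follows that on $\mathcal G$ the regret from $h$ after sampling is at most
$$\bar R(\Delta_h)=\min\{B\Delta_h,\;\Gamma r/\Delta_h\},\qquad \Gamma=e^{C(\log\ell)^2},$$
apart from the exploitation of a wrongly confirmed leader. The integral of $\bar R$ over the range of gaps is $O(\Gamma r\ell)$. We use this in three cases.

*Wrong confirmations.* Suppose that no error has exceeded $M$ when a confirmation begins, and that the leader $h$ is not the best. Then its rival is the best, and $\mathcal A$ has already occurred. The conditional probability of confirming $h$ is at most $e^{-L/2}\le1/(Bd^2)\le p/B$. By (8), the resulting conditional expected regret is at most $\bar R(\Delta_h)$. By (7), this contributes $o(r)$.

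*Large errors.* All other regret after sampling on $\mathcal G\cap\mathcal A$ contributes $O(\Gamma r\ell\sup_\delta P_\delta(\mathcal A))=o(r)$.

*Three-way near ties.* Suppose that at least two non-best incentives have gaps at most $\gamma$. On this set, the positive part of the law of each gap has probability density $O(\gamma)$. So the set contributes $O(\gamma\Gamma r\ell)=o(r)$.

It remains to bound the regret on $\mathcal A^c$ when a duel takes place between the two best incentives, say $i$ and $j$. Their difference $\Delta=\delta_i-\delta_j$ then satisfies $|\Delta|\le\gamma$. By continuity of $f$, the prior measure of this configuration is at most $(\rho_{ij}+o(1))\,d\Delta$.

### A.3 The confirmation step

Suppose that $i$ leads when a confirmation begins. Since $K_0=\eta K$, on $\mathcal A^c$ we have $|d-\Delta|\le\eta d$. In particular, $i$ is the best. Since $\sigma\le d/K$, the new estimate is at least $(1-2\eta)d$. So $i$ is confirmed, and exploitation has no regret.

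The confirmation period itself costs at most
$$\min\Big\{B\Delta,\;(1+o(1))\,v_j\,\frac{2\log^+(B\Delta^2)+K^2}{\Delta}\Big\}.$$
Its integral over $0<\Delta\le\gamma$ is at most $(1+o(1))v_j\ell^2/2$. Summing over ordered pairs gives $(1+o(1))\Lambda\ell^2$.

### A.4 The duel

Let $z_0,z_1,\dots$ be the successive standardised estimates in the duel, with standard errors $s_0,s_1,\dots$. Here $s_0$ is deterministic, and $s_t$ is a function of $z_0,\dots,z_{t-1}$. For an upper bound, we drop the requirement that exactly $i$ and $j$ survive sampling. The joint probability density of $z_0,\dots,z_t$ is then $\prod_{n\le t}\varphi(z_n-\Delta/s_n)$.

On $\mathcal A^c$, a leader with $|z_t|>K$ is the best. So the remaining regret comes from periods that follow an estimate $z_t$ with $|z_0|,\dots,|z_t|\le K$. On $\mathcal A^c$, this also implies $|\Delta|\le2Ks_t$. By (6), $s_t/s_n\le r^{-(t-n)/4}$. Therefore
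$$\prod_{n<t}\frac{\varphi(z_n-\Delta/s_n)}{\varphi(z_n)}\le\exp\Big(2K^2\sum_{n<t}\frac{s_t}{s_n}\Big)\le\exp\big(4K^2r^{-1/4}\big)=1+o(1), \tag{9}$$
uniformly in $t$, for both kinds of deadline.

Let the period after $z_t$ spend $y_i$ and $y_j$. Integrating the last factor over all $\Delta$ gives
$$\int(y_i\Delta^-+y_j\Delta^+)\,\varphi(z_t-\Delta/s_t)\,d\Delta=\varphi(z_t)\,s_t^2\big(y_i\alpha(z_t)+y_j\alpha(-z_t)\big).$$
For a pacing period, (3) and (6) bound this by $\varphi(z_t)\lambda H_{ij}(z_t)/(1-2/K)$. For pure exploitation, it equals $\varphi(z_t)\alpha(|z_t|)Bs_t^2$.

Hence the regret integrated over $\Delta$ is at most $(1+o(1))V_{k_0}(Bs_0^2)$, where $k_0$ is the initial counter and
$$V_1(W)=W/2,\qquad V_k(W)=\mathbb E\Big[\mathbf 1_{\{|Z|\le K\}}\big(\lambda H_{ij}(Z)+V_{k-1}(W/\lambda)\big)\Big].$$
In this recursion, $\lambda$ is given by (6) with $z=Z$ and $q=W^{1/k}$.

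We claim that, for suitable constants $C'$ and $C$,
$$V_k(W)\le(1+C'/K)\,k\,(\beta_{ij}(k)W)^{1/k}+CkK^2\sqrt r. \tag{10}$$
This holds for $k=1$. By (1), $\mathbb E[H_{ij}(Z)\mathbf 1_{\{|Z|\le K\}}]\le CK^2$. So the first term of the recursion is at most
$$(\beta_{ij}(k)W)^{1/k}+Cq/K+CK^2\sqrt r.$$
For the second term, use the induction hypothesis, the inequality $\lambda\ge u_k(Z)q$, and the expectations computed after (5). Since $\beta_{ij}(k)^{1/k}\ge c$, the term $Cq/K$ is absorbed when $C'$ is large. This proves (10).

The last term of (10) is $o(Tr)$. For a short deadline, $k_0=T-1$ and $Bs_0^2=r^{T-1}(v_i/x_i+v_j/x_j)$. Summing over pairs and adding the sampling cost gives $(1+o(1))\Phi_T(x)r$.

For a long deadline, $k_0\sim T$ and
$$(Bs_0^2)^{1/k_0}\le r\exp\Big(\frac{\ell(m+1)}{Tk_0}\Big)=(1+o(1))r.$$
The sum over pairs is then at most $(1+o(1))C_\infty Tr\le(1+o(1))\Phi_T(x)r$, by Lemma 1. Together with A.1–A.3, this proves Theorem 1. □

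## Appendix B: Proof of the lower bound in Theorem 2

Fix any policy and a small $\varepsilon>0$. We will choose a large $A\ge2$, then a small $\kappa\in(0,1)$, and then a large $n_0\ge1$. None of these depends on $B$, $T$ or the policy, and constants below may depend on them. In B.1–B.4 we assume $T\le\ell$.

Let $\Theta_{ij}^\kappa\subset\Theta_{ij}$ be the set on which the common top value is at least $\kappa$ away from $\delta_{\min}$, $\delta_{\max}$ and every other coordinate. The integral $\rho_{ij}^\kappa$ of $f$ over this set tends to $\rho_{ij}$ as $\kappa\to0$.

### B.1 Splitting the regret

Fix a pair $i<j$. Let $X_{h,t}$ be the amount spent on $h$ in the first $t$ periods, and let $N_t=\sum_hX_{h,t}$. For the analysis only, we add free observations of $i$ and $j$, which the policy ignores. After period $t\ge1$, the observations of $h\in\{i,j\}$ are then equivalent to spending
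$$n_{h,t}=X_{h,t}+\kappa N_t+n_0.$$
We generate all observations of $h$ as successive increments of one Brownian motion with drift $\delta_h$ and variance rate $v_h$.

Let $\pi(a,b)=(v_i/a+v_j/b)^{-1}$. The estimate of $\delta_i-\delta_j$ from all these observations has precision $p_t=s_t^{-2}=\pi(n_{i,t},n_{j,t})$. Write this estimate as $z_ts_t$. The free observations keep the two sample sizes comparable:
$$c\,p_t\le n_{h,t}\le C\,p_t,\qquad N_t\le C\,p_t. \tag{11}$$

Let $R_1$ be the part of the Bayes regret that consists of:

- all regret in the first period;
- for each pair and each $t\ge1$, the regret in period $t+1$ on the event that $i$ and $j$ are the top two and $s_t/A\le|\delta_i-\delta_j|\le As_t$.

Different pairs concern disjoint sets of parameters, up to null sets. Let $R_2\ge0$ be the rest of the Bayes regret.

### B.2 Moving to an exact tie

Fix the seed and the observations up to period $t$, and let $w=p_tv_i/n_{i,t}$. With $e_i$ denoting a coordinate vector, substitute
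$$\delta=\theta+\Delta\big(we_i-(1-w)e_j\big),\qquad\theta_i=\theta_j.$$
The Jacobian is $1$, and $\delta_i-\delta_j=\Delta$. Since $wn_{i,t}/v_i=(1-w)n_{j,t}/v_j=p_t$, the likelihood ratio of $\delta$ to $\theta$ is exactly
$$\exp\big(z_t\Delta/s_t-\Delta^2/(2s_t^2)\big).$$

Take $n_0$ large enough that the following holds whenever $\theta\in\Theta^\kappa_{ij}$ and $|\Delta|\le As_t$: the point $\delta$ is in the cube, its top two coordinates are $i$ and $j$, and $f(\delta)\ge(1-\kappa)f(\theta)$. Put
$$\alpha_A(z)=\int_{1/A}^Ay\,e^{-zy-y^2/2}\,dy.$$

Suppose that period $t+1$ spends $y$ in total, of which $y_j$ goes to $j$. If $\Delta>0$, its regret is at least $y_j\Delta$. If $\Delta<0$, its regret is at least $(y-y_j)|\Delta|$. By Tonelli's theorem, this pair and period contribute to $R_1$ at least
$$(1-\kappa)\int_{\Theta^\kappa_{ij}}f(\theta)\,\mathbb E_\theta Y_t\,d\theta,\qquad Y_t=s_t^2\big((y-y_j)\alpha_A(z_t)+y_j\alpha_A(-z_t)\big). \tag{12}$$

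Let $\lambda_t=p_{t+1}/p_t$ for $1\le t\le T-2$, and let $\lambda_{T-1}=B/p_{T-1}$. Define $F_{T-1}(z)=\alpha_A(|z|)$ and
$$F_t(z)=\min_{0\le a\le1}\frac{a\,\alpha_A(z)+(1-a)\,\alpha_A(-z)}{\pi(a+\kappa,\,1-a+\kappa)}\qquad(t\le T-2).$$
We claim that
$$Y_t\ge F_t(z_t)(\lambda_t-C)^+. \tag{13}$$

The function $\pi$ is increasing, Lipschitz and homogeneous of degree one. So (11) gives
$$p_{t+1}\le\pi(y-y_j+\kappa y,\;y_j+\kappa y)+Cp_t,$$
which proves (13) for $t\le T-2$. In the last period, $y\ge B-c_{\max}-N_{T-1}\ge B-Cp_{T-1}$. Since $\alpha_A$ is decreasing, this proves the remaining case.

### B.3 Reducing to the pacing game

Fix $\theta\in\Theta_{ij}^\kappa$. Lemma 2 does not yet apply, because the $z_t$ are dependent. For example, a policy can preserve a favourable $z_t$ by buying little new data. We show that it gains almost nothing by doing so.

Let $\zeta_t$ be the larger of the absolute standardised errors of the estimates of $\theta_i$ and $\theta_j$ after period $t$. The Brownian maximal inequality, applied on the dyadic subintervals of $[1,3B]$, gives $P_\theta(\zeta_t>y)\le C\ell e^{-y^2/4}$. Hence, uniformly in $t$ and $\theta$,
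$$\mathbb E_\theta\,e^{4A\zeta_t}\le\ell^{o(1)}. \tag{14}$$

The variable $\xi_1=z_1$ is standard normal given the seed. For $1\le t\le T-2$, separating old noise from new noise gives
$$z_{t+1}=b_t+\sqrt{1-\omega_t}\;\xi_{t+1},\qquad \omega_t=p_{t+1}\sum_{h\in\{i,j\}}\frac{v_hn_{h,t}}{n_{h,t+1}^2}.$$
Here $b_t$ and $\omega_t$ are determined before period $t+1$, and $\xi_{t+1}$ is standard normal given the past. If $\omega_t=1$, we draw $\xi_{t+1}$ independently. By (11) and the Cauchy–Schwarz inequality,
$$\omega_t\le\max_h\frac{n_{h,t}}{n_{h,t+1}}\le\min\{1,C/\lambda_t\},\qquad |b_t|\le2\zeta_t\sqrt{\omega_t}. \tag{15}$$

The function $\log\alpha_A$ is $A$-Lipschitz, and hence so is each $\log F_t$. Define
$$\tilde F_t(z)=\min\big\{F_t(z)e^{-\kappa(1+|z|)},\;\kappa^{-1}e^{-A|z|}\big\},\qquad Q_t=Qe^{2A\zeta_t},$$
where $Q\ge1$ is a large constant. Call $t\in\{1,\dots,T-2\}$ *slow* if $\lambda_t<Q_t$. For $Q$ large enough, (15) gives two bounds:

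- If $t$ is not slow, then $|z_{t+1}-\xi_{t+1}|\le(\kappa/A)(1+|\xi_{t+1}|)$. So $F_{t+1}(z_{t+1})\ge\tilde F_{t+1}(\xi_{t+1})$.
- In every case, $|z_{t+1}|\le|\xi_{t+1}|+2\zeta_t$. So $F_{t+1}(z_{t+1})\ge F_{t+1}(0)e^{-A|z_{t+1}|}\ge\tilde F_{t+1}(\xi_{t+1})/Q_t$.

Let $\mu_t=Q_t$ if $t$ is slow and $\mu_t=1$ otherwise, with $\mu_0=\mu_{T-1}=1$. Then $F_t(z_t)\ge\tilde F_t(\xi_t)/\mu_{t-1}$ for all $t$. We now move growth into the slow periods by setting
$$\lambda_t'=\lambda_t\mu_t/\mu_{t-1}.$$
The product of the $\lambda_t'$ is still $B/p_1$, and $\lambda'_t$ is determined before $\xi_{t+1}$ is drawn. So these are legal moves in the game of Lemma 2, with $G_n=\tilde F_{T-n}$.

If $t$ is slow, the payment $\tilde F_t(\xi_t)\lambda_t'$ is at most $Q_t^2/\kappa$. Otherwise, it is at most $Y_t+C/\kappa$, by (13). Write $\tilde J_{ij}$ and $\tilde\beta_{ij}$ for the constants of this game. Applying Lemma 2 conditionally on the seed, and then (14), we obtain
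$$\sum_{t=1}^{T-1}\mathbb E_\theta Y_t\ge(T-1)\,\mathbb E\big[(\tilde\beta_{ij}(T-1)B/p_1)^{1/(T-1)}\big]-T\ell^{o(1)}. \tag{16}$$
The last term is $o(\ell^2)$.

### B.4 The constant

Let $\kappa\to0$ with $A$ fixed. Then $\tilde F_{T-1}(z)\to\alpha_A(|z|)$, and for $t\le T-2$,
$$\tilde F_t(z)\to\Big(\sqrt{v_i\alpha_A(z)}+\sqrt{v_j\alpha_A(-z)}\Big)^2.$$
Throughout, $|\log\tilde F_t(z)|$ is at most $1+|z|$ times a constant independent of $\kappa$. As $A\to\infty$, the two limits increase to $\alpha(|z|)$ and $H_{ij}(z)$. By dominated and then monotone convergence, $\tilde J_{ij}(k)\to J_{ij}(k)$ for each fixed $k$. The same holds for the geometric means at $k=\infty$.

For $k\ge2$, Jensen's inequality gives $\tilde J_{ij}(k)\ge\tilde J_{ij}(\infty)$, while $J_{ij}(k)\to J_{ij}(\infty)$. We can therefore choose $A$ and $\kappa$ so that $\tilde J_{ij}(k)\ge(1-\varepsilon)J_{ij}(k)$ for all $k$ and all pairs at once. We also require
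$$(1-\kappa)\rho_{ij}^\kappa\ge(1-\varepsilon)\rho_{ij},\qquad \kappa\sum_hD_h\le\varepsilon\min_hD_h.$$

For every incentive $h$, put $\tilde x_h=X_{h,1}+\kappa N_1+n_0$. For the pair $i,j$, we have $1/p_1=v_i/\tilde x_i+v_j/\tilde x_j$. The first period has regret
$$\mathbb E\sum_hD_hX_{h,1}\ge(1-\varepsilon)\,\mathbb E\sum_hD_h\tilde x_h-O(1).$$
Combining this with (12) and (16) gives
$$R_1\ge(1-\varepsilon)^2\,r\,\mathbb E\,\Phi_T(\tilde x/r)-o(\ell^2)\ge(1-\varepsilon)^2C_Tr-o(\ell^2). \tag{17}$$

### B.5 The logarithmic term

**Lemma 3** *Suppose that the policy has Bayes regret at most $\ell^3$. Then, for any $T\le\infty$, its Bayes regret is at least $(1-O(\varepsilon)-o(1))\Lambda\ell^2$, where $O(\varepsilon)$ hides an absolute constant. If $T\le T_0$, the same bound holds for $R_2$ alone.*

*Proof* The first statement follows the change-of-measure argument of [6, 13]. Fix an ordered pair $(i,j)$. For $\theta\in\Theta_{ij}^\kappa$ and $B^{-1/2+\varepsilon}\le\Delta\le\ell^{-2}$, put
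$$\delta=\theta-\Delta e_j,\qquad\delta'=\theta+\varepsilon\Delta e_j,\qquad y=\log(B\Delta^2),\qquad n^*=2(1-3\varepsilon)v_jy/\Delta^2.$$
Note that $y\ge2\varepsilon\ell$ and $c\ell^5\le n^*=o(B)$. Say that a property holds for *most* $(\theta,\Delta)$ if it fails on a set of measure $o(\ell)$ under $f(\theta)\,d\theta\,d\Delta/\Delta$.

Since the Bayes regret is at most $\ell^3$, Markov's inequality shows that the expected regret at $\delta'$ is at most $\ell^3/\Delta$ for most $(\theta,\Delta)$. Consider such a point, and let $E=\{X_j\le n^*\}$. On $E$, the regret at $\delta'$ is at least $\varepsilon\Delta B/2$. So
$$P_{\delta'}(E)\le2\ell^3e^{-y}/\varepsilon.$$

For the paid observations, the log-likelihood ratio of $\delta$ to $\delta'$ is
$$\frac{(1+\varepsilon)^2\Delta^2X_j}{2v_j}+\frac{(1+\varepsilon)\Delta}{\sqrt{v_j}}\,\mathcal W(X_j),$$
where $\mathcal W$ is a standard Brownian motion under $P_\delta$. On $E$, the first term is at most $(1-\varepsilon)y$. By the maximal inequality, the probability that $E$ occurs and the second term exceeds $\varepsilon y/2$ is $o(1)$. Thus
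$$P_\delta(E)\le o(1)+e^{(1-\varepsilon/2)y}P_{\delta'}(E)=o(1).$$

The first period's spending is independent of $\delta$ and has mean $O(\ell^3)$. So it exceeds $\varepsilon n^*$ with probability $o(1)$. Hence, for most $(\theta,\Delta)$, the regret after the first period is at least $(1-\varepsilon)n^*\Delta$ with $P_\delta$-probability $1-o(1)$.

Now integrate over $(\theta,\Delta)$, using $f(\delta)\sim f(\theta)$ and $dy=2\,d\Delta/\Delta$. The exceptional set removes $o(\ell^2)$, so this ordered pair contributes at least
$$(1-4\varepsilon)\rho_{ij}^\kappa v_j\int_{2\varepsilon\ell}^{\ell-4\log\ell}y\,dy-o(\ell^2).$$
Summing over ordered pairs proves the first statement.

For the second statement, let $E'$ be the event that $\Delta/A\le s_t\le A\Delta$ for some $1\le t\le T-1$. Outside $E'$, all regret after the first period belongs to $R_2$. So it suffices to show that $P_\delta(E')=o(1)$ for most $(\theta,\Delta)$.

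The law $P_\theta$ does not depend on $\Delta$, and each $s_t$ covers an interval of length $2\log A$ in $\log\Delta$. Therefore
$$\int P_\theta(E')\,\frac{d\Delta}{\Delta}\le2T\log A=o(\ell),$$
and so $P_\theta(E')=o(1)$ for most $(\theta,\Delta)$.

The sequence $s_t$ is nonincreasing, and $s_t$ is determined before period $t$. So $E'$ is determined by the seed and the data of the periods with $s_t>A\Delta$. By (11), these data involve the Brownian motion of $j$ only up to time $C/\Delta^2$. Up to that time, the likelihood ratio of $\delta$ to $\theta$ has a bounded second moment. The Cauchy–Schwarz inequality gives $P_\delta(E')\le C\,P_\theta(E')^{1/2}$, as required. □

### B.6 Completing the proof

There are three cases.

- Suppose that $T>T_0$. The claimed regret is then $(1+o(1))\Lambda\ell^2$, because $C_Tr=o(\ell^2)$ for $T_0<T\le\ell$. Either the policy's regret exceeds $\ell^3$, or the first statement of Lemma 3 applies.
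- Suppose that $T\le T_0$ and the policy's regret exceeds $\ell^3$. Then $\Lambda\ell^2$ is negligible in comparison with that regret, and (17) suffices.
- Otherwise, add the bound (17) on $R_1$ to the bound on $R_2$ in Lemma 3.

All error terms are uniform in $T$ and in the policy. Letting $\varepsilon\to0$ completes the proof. □
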